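# Finite Convergence for Distributionally Risk-Receptive Multistage Stochastic Integer Programs with Continuous States, Continuous Cost Supports and Arbitrary Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Bansal proved that a cutting plane method solves distributionally risk-receptive multistage stochastic integer programs in finitely many iterations with probability one, provided that the states are binary and the supports are finite. We obtain exact finite convergence for mixed-integer states, cost vectors with any bounded support, and arbitrary ambiguity sets that may depend on the binary states. Only the constraint data must take finitely many values. The scenario tree can then be infinite, and the cost-to-go functions need not be piecewise linear. Our algorithm nevertheless stops with the exact optimal value and a policy that is optimal on every scenario path. The numbers of cuts and of queries to the ambiguity sets are bounded in terms of the constraints alone. For distributionally robust programs with mixed-integer states, we prove finite convergence under finite supports and polyhedral ambiguity sets, and we show that continuous cuts cannot achieve it. Four examples show that the main remaining restrictions cannot be dropped by any algorithm that works in rational arithmetic.

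## 1 Introduction

A multistage stochastic integer program (MSIP) models a sequence of mixed-integer decisions taken while random data are revealed. Often the distribution of the data is only known to lie in an *ambiguity set*. A distributionally robust (DRO) decision-maker plans for the worst member of this set, and a distributionally risk-receptive (DRR) one plans for the best. Kang and Bansal [13] developed stochastic dual dynamic programming (SDDP) algorithms for both models and applied them to network interdiction. Their main convergence result [13, Theorem 3] states that the DRR algorithm finds an optimal policy in finitely many iterations with probability one.

That proof counts states and scenarios, so it needs binary states and finite supports. A small example shows what changes without these assumptions. For a state $v\in[0,1]$ and a random cost $c\in[0,1]$, let

$$Q(v,c)=\min\{y_1+cy_2:\ y_1\ge v-y_2,\ y_1\in[0,1],\ y_2\in\{0,1\}\}=\min\{v,c\}.\tag{1}$$

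If $c$ is uniform, then $\mathbb E\,Q(v,c)=v-v^2/2$ is strictly concave. No finite set of scenarios reproduces this function, and no finite family of piecewise linear cuts is tight for it everywhere. A curved ambiguity set, such as a divergence ball, can also destroy piecewise linearity on a finite support. The usual arguments for finite convergence therefore fail.

In this paper, we show that finite convergence survives in the DRR model. The optimal decisions can be chosen from a finite set that does not depend on the costs or the ambiguity sets. Our algorithm never computes this set. It replaces each ambiguity set by a few moment inequalities, reads new inequalities off its current policy, and solves the resulting finite models by cutting planes. The finite set forces this process to stop.

*Notation.* We write $[n]=\{1,\dots,n\}$. The *least minimizer* of a problem is its lexicographically smallest optimal solution.

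### 1.1 Problem Formulation: DRR-MSIP and DRO-MSIP

The decision at stage $t\in[T]$ is $w_t=(x_t,y_t)$, where $y_t$ is local and

$$x_t=(u_t,v_t)\in\{0,1\}^{d_u}\times[0,1]^d$$

is the state. We write $x(w)$ for the state part of a decision $w$, and $u$ for the binary part of a state $x$.

A scenario is a pair $\omega=(j,c)\in\Omega_t$. The vector $c$ is the cost vector, and the index $j$ selects the feasible set

$$X_t(x,j)=\{w:\ A_t^jw\ge b_t^j-C_t^jx,\ \ w_i\in\{0,1\}\text{ for }i\in I_t\}.$$

The set $I_t$ includes the indices of $u_t$. The initial state $x_0$ is given, and $\Omega_1=\{\omega_1\}$. By *the constraints* we mean $x_0$ and the systems defining all the $X_t$. Bounded general integers and bounded disjunctions fit this form after binary variables are added.

With $\mathcal Q_{T+1}=0$, the DRR-MSIP is defined by

$$Q_t(x,(j,c))=\min\{c^\top w+\mathcal Q_{t+1}(x(w)):\ w\in X_t(x,j)\},\tag{2}$$

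$$\mathcal Q_t(x)=\inf_{P\in\mathcal P_t(u)}\mathbb E_P[Q_t(x,\omega)].\tag{3}$$

The DRO-MSIP has a supremum in (3). In both models the optimal value is $Q_1(x_0,\omega_1)$. As in [13], a policy is *optimal* if its decision solves (2) at every stage of every scenario path.

### 1.2 Contributions and Organization of this Paper

Sect. 2 reviews earlier work. Our results are as follows.

- *Approximation of arbitrary ambiguity sets.* In Sect. 3, we prove that the constraints of a DRR-MSIP determine a finite set containing an optimal policy's decisions. We also give outer approximations of the ambiguity sets that reduce exactly to finite models.
- *Cuts for mixed-integer states.* In Sect. 4, we derive a tight cut with at most $2d+1$ terms from one branch-and-bound tree per scenario.
- *Finite convergence for DRR-MSIPs.* Our main result is Theorem 2 in Sect. 5. It gives exact finite convergence with continuous states, continuous cost supports and arbitrary ambiguity sets depending on the binary states. Its bound is uniform over all costs and ambiguity sets.
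- *DRO-MSIPs and limits.* Theorem 3 treats DRO-MSIPs with mixed-integer states. In Sect. 6, we show that they require discontinuous cuts with $2d+1$ terms, and we examine the remaining assumptions.

Sect. 7 concludes, and the Appendix contains all proofs.

Let $R_0=\{x_0\}$, and let $R_t$ be the set of *reachable* states $x(w)$ with $w\in X_t(x,j)$ for some $x\in R_{t-1}$ and some $j$. We make the following assumptions.

**Assumption 1.** Each $\mathcal P_t(u)$ is a nonempty set of Borel probability distributions on $\Omega_t$. It depends on the past only through the incoming binary state $u$.

**Assumption 2.** The constraints include finite bounds on all variables, and $X_t(x,j)\ne\emptyset$ for all $x\in R_{t-1}$ and all $j$.

**Assumption 3.** $\Omega_t=\bigcup_{j\in[J_t]}\{j\}\times\Gamma_t^j$, where $J_t$ is finite and each $\Gamma_t^j$ is a nonempty compact box.

Finite supports correspond to boxes that are single points. Any bounded cost support can be enclosed in a box without changing the ambiguity sets. In both interdiction models of [13], the random data occur only in the objective, once the flow problem is dualized.

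Call a function $\theta:\Omega_t\to\mathbb R$ *concave polyhedral* if each $\theta(j,\cdot)$ is the minimum of a finite nonempty list of affine functions, its *pieces*.

**Assumption 4 (DRR only).** An oracle returns $\inf_{P\in\mathcal P_t(u)}\mathbb E_P[\theta]$ for any given $u$ and concave polyhedral $\theta$.

On a finite support this is linear optimization over the ambiguity set, the operation used in [13, Theorem 3]. For a Wasserstein ball around an empirical distribution on a box, it is a finite convex program [18].

Arithmetic is exact throughout. After adding a variable fixed at 1 with a large cost, we may assume that all feasible decisions have nonnegative cost.

## 2 Literature Review

### 2.1 Distributionally Risk-Receptive Programs

Theorems 3–5 of Kang and Bansal [13] give finite convergence for binary states, finite supports and decision-independent ambiguity sets. Their Theorem 2 provides valid cuts for continuous right-hand-side uncertainty and decision-dependent Wasserstein radii. Those cuts relax integrality, and their convergence theorems do not cover them. Jiang and Xie [12] study the complexity and mixed-integer convex representability of static best-case models.

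### 2.2 Multistage Stochastic Programs

*Exact finite convergence.* SDDP [19] converges finitely for linear programs with finite supports [20]. In the risk-neutral integer case, the same holds for binary states [24] and bounded integer states [21]. Cuts built from branch-and-bound duals give exact methods for two-stage problems with finite supports [4, 5, 10].

*Mixed-integer states.* Tight nonconvex cuts are developed in [1, 2, 6, 23]. For continuous states, the resulting guarantees are asymptotic or concern a positive tolerance. Leclère [15] recently obtained iteration bounds polynomial in the horizon for randomly sampled risk-neutral methods, including noise without finite support. These bounds also concern a positive tolerance and diverge as it tends to zero.

*Continuous cost distributions.* The closest structural result is due to Forcier, Gaubert and Leclère [8]. For risk-neutral multistage *linear* programs with arbitrary cost distributions, they show that the expected cost-to-go functions are affine on the cells of a complex determined by the constraints. Example (1) shows that this fails with one binary variable. Proposition 1 adapts their idea by replacing affinity on cells with concavity. We know of no earlier cutting plane method that converges exactly and finitely on the class covered by Theorem 2, even for singleton ambiguity sets.

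*Borrowed tools.* Moving probability mass to vertices is the Edmundson–Madansky argument [16], and generalized moment bounds appear in [3]. Our refinement step is related to outer approximation in concave minimization [11], to the parametric method of Eisner and Severance [7], and to adaptive scenario partitions [22]. The cut uses the leaf duals of [5, 10] and the lifting of Laporte and Louveaux [14]. It replaces a complicated cell by a simplex, as in point location [17]. The backward induction over finite families of cuts follows [20, 24].

## 3 Approximations for DRR-MSIPs having Continuous Supports and Arbitrary Ambiguity Sets

### 3.1 A finite set of optimal decisions

**Proposition 1.** There are finite sets $\mathcal D_1,\dots,\mathcal D_T$, depending only on the constraints, such that every DRR-MSIP with these constraints has the following properties.

(a) For $x\in R_{t-1}$ and $\omega\in\Omega_t$, problem (2) has a least minimizer $w_t^*(x,\omega)$. The function $Q_t(x,\cdot)$ is concave polyhedral.

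(b) Along any scenario path $\omega_t=(j_t,c_t)$, $t\in[T]$, the decisions $w_t=w_t^*(x_{t-1},\omega_t)$ and states $x_t=x(w_t)$ satisfy $(x_{t-1},j_t,w_t)\in\mathcal D_t$.

The proof uses risk-receptiveness through one fact: an infimum of expectations preserves concavity. The same sets $\mathcal D_t$ serve the original problem and all the relaxations introduced next.

### 3.2 A moment-based approximation for DRR-MSIP

For each $t\ge2$, let $\Theta_t$ be a finite list of pairs $(u,\theta)$ with $\theta$ concave polyhedral. Let $\gamma_t(u,\theta)$ be the oracle's answer for such a pair. Define

$$\mathcal O_t(u)=\{P\text{ on }\Omega_t:\ \mathbb E_P[\theta]\ge\gamma_t(u,\theta)\text{ whenever }(u,\theta)\in\Theta_t\}\supseteq\mathcal P_t(u).$$

The *relaxed problem* is the DRR-MSIP with ambiguity sets $\mathcal O_t(u)$. Its value functions $Q_t^{\mathcal O}$ and $\mathcal Q_t^{\mathcal O}$ are lower bounds on $Q_t$ and $\mathcal Q_t$. They can only increase when the lists grow.

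Choose an index $j$ and, for each listed $\theta$, one piece of $\theta(j,\cdot)$. The points of $\{j\}\times\Gamma_t^j$ at which all chosen pieces attain their respective minima form a *cell*. The cells are polytopes that cover $\Omega_t$, and every listed function is affine on every cell. For an empty list, the cells are the boxes.

Let $\hat\Omega_t$ be the finite set of all vertices of cells. Let $\hat{\mathcal O}_t(u)$ be the set of members of $\mathcal O_t(u)$ supported on $\hat\Omega_t$.

**Proposition 2.** Let $q$ be concave polyhedral on $\Omega_t$.

(a) $\hat{\mathcal O}_t(u)$ is a nonempty polytope, and $\inf_{P\in\mathcal O_t(u)}\mathbb E_P[q]=\min_{P\in\hat{\mathcal O}_t(u)}\mathbb E_P[q]$.

(b) If $\theta$ is listed and $q\ge\theta$ on $\hat\Omega_t$, then $q\ge\theta$ on $\Omega_t$.

(c) No point leaves $\hat\Omega_t$ when $\Theta_t$ grows.

To illustrate, restrict example (1) to $v\in[0,1/2]$ and list the single function $\theta(c)=\min\{1/2,c\}$. The oracle returns $3/8$, the scenarios are $0$, $1/2$ and $1$, and $\mathcal Q^{\mathcal O}(v)=3v/4$. This underestimates $v-v^2/2$ in the interior of the interval. It is exact at both endpoints, which suffices for every linear first-stage objective.

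## 4 A Cutting Plane-based Approximation for Mixed-Integer States

This section applies to both models. For a DRO-MSIP, we assume finite supports and ambiguity sets given as polytopes. We then set $\hat\Omega_t=\Omega_t$ and $\hat{\mathcal O}_t=\mathcal O_t=\mathcal P_t$.

A *cut* consists of finitely many affine functions of the state, divided into *value terms* (at least one) and *domain terms*. It defines the function

$$g(x)=\begin{cases}\min\{a(x):a\text{ a value term}\}&\text{if all domain terms are positive at }x,\\-\infty&\text{otherwise.}\end{cases}$$

The condition $\eta\ge g(x)$ is a disjunction with one linear inequality per term. The inequality is $\eta\ge a(x)$ for a value term and $a(x)\le0$ for a domain term.

Let $\phi_t$ be the maximum of $0$ and finitely many cuts, with $\phi_T=0$. The *subproblem* is

$$\hat Q_t(x,(j,c))=\min\{c^\top w+\phi_t(x(w)):\ w\in X_t(x,j)\}.\tag{4}$$

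Its objective is lower semicontinuous and its feasible set is compact. It therefore has a least minimizer $\hat w_t(x,\omega)$, which is found by minimizing the coordinates in turn. For $t\ge2$ and $x\in R_{t-1}$, put

$$F_t(x)=\operatorname*{opt}_{P\in\hat{\mathcal O}_t(u)}\ \sum_{\omega\in\hat\Omega_t}p_\omega\hat Q_t(x,\omega),\tag{5}$$

where opt is min for DRR and max for DRO. We construct a cut for $F_t$ at $\hat x=(\hat u,\hat v)\in R_{t-1}$ in four steps.

*Step 1: leaves.* Write (4) as a linear program in $(w,\eta)$, with $\eta\ge0$, together with one disjunction for each binary variable and each cut. For each $\omega\in\hat\Omega_t$, solve it at $\hat x$ by branching on violated disjunctions. No disjunction is used twice on a branch, so the tree is finite.

A leaf is a linear program $\min\{\bar c^\top\bar w:E\bar w\ge f-Lx\}$ in $\bar w=(w,\eta)$. If it is feasible at $\hat x$, take an optimal vertex $\pi$ of its dual. Otherwise take a vertex $\pi$ of $\{\pi\ge0:E^\top\pi=0,\ \mathbf 1^\top\pi=1\}$ with $\pi^\top(f-L\hat x)>0$.

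Collect the affine functions $a(v)=\pi^\top(f-L(\hat u,v))$. Those of the feasible leaves of scenario $\omega$ form the set $\mathcal A_\omega$. Those of the infeasible leaves of all scenarios form the set $\mathcal N$.

*Step 2: aggregation.* For DRR, let $V$ be the vertex set of $\hat{\mathcal O}_t(\hat u)$. For DRO, let $V$ consist of one vertex that is optimal in (5) at $\hat x$. Set

$$G(v)=\min_{P\in V}\sum_\omega p_\omega\min_{a\in\mathcal A_\omega}a(v).$$

This is the minimum of the affine functions $\sum_\omega p_\omega a_\omega$ with $P\in V$ and $a_\omega\in\mathcal A_\omega$. Let $\ell$ be one of them with $\ell(\hat v)=G(\hat v)$. Then $\hat v$ lies in the polytope

$$Z=\{v\in[0,1]^d:\ G(v)\ge\ell(v),\ \ a(v)\ge0\text{ for all }a\in\mathcal N\}.$$

*Step 3: a simplex.* Write $\hat v$ as a convex combination, with positive weights, of affinely independent vertices of $Z$. Let $v^0$ be the barycenter of these vertices. Let $v^1,\dots,v^k$ be those whose weight exceeds the smallest weight. The points $v^0,\dots,v^k$ are affinely independent, and $\hat v$ is a convex combination of them with positive weights.

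By a fixed rule, complete $v^1-v^0,\dots,v^k-v^0$ to a basis of $\mathbb R^d$ with coordinate vectors $e^1,\dots,e^{d-k}$. Define affine functions $\lambda_i$ and $\mu_s$ of $v$ by

$$v=\sum_{i=0}^k\lambda_iv^i+\sum_{s=1}^{d-k}\mu_se^s,\qquad\sum_{i=0}^k\lambda_i=1,\qquad\sum_{s=0}^{d-k}\mu_s=0.$$

*Step 4: the cut.* Let $\Lambda$ be the largest value of $\|\nabla a\|_1$ over $a\in\bigcup_\omega\mathcal A_\omega$. Let $\delta\le1$ be the largest number with $d\delta\|\nabla a\|_1\le a(v^0)$ for all $a\in\mathcal N$. Put $M'=\max_{[0,1]^d}\ell$ and $M=\max\{2d\Lambda,M'/\delta\}$. The value terms are

$$\ell(v)+M\mu_s(v)-M'\|u-\hat u\|_1,\qquad s=0,\dots,d-k,\tag{6}$$

where $\|u-\hat u\|_1$ is affine in the binary vector $u$. If $k=0$, there are no domain terms. If $k\ge1$, the domain terms are

$$\lambda_i(v),\quad i\in[k],\qquad\text{and}\qquad\delta\lambda_0(v)+\mu_s(v),\quad s=0,\dots,d-k.\tag{7}$$

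**Theorem 1.** The cut $g$ given by (6)–(7) is well defined and has the following properties.

(a) It has at most $2d+1$ terms.

(b) $g\le F_t$ on $R_{t-1}$, and $g(\hat x)=F_t(\hat x)$.

(c) For fixed $\phi_t$, $\hat\Omega_t$ and $\hat{\mathcal O}_t$, only finitely many cuts can arise as $\hat x$ ranges over $R_{t-1}$. Their number is bounded in terms of the numbers of variables, constraints, terms of $\phi_t$, scenarios, and vertices of the polytopes $\hat{\mathcal O}_t(u)$.

**Remark 1.** The affine functions defining $G$ need not be enumerated, because evaluating $G$ by one linear program gives a separation oracle for $Z$. A rational point of a well-described polytope with a strong separation oracle can be decomposed into affinely independent vertices in oracle-polynomial time [9, Theorem 6.5.11]. For rational data, Steps 2–4 therefore take time polynomial in the encoding length of $\hat x$, the leaf functions and $\hat{\mathcal O}_t(\hat u)$.

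## 5 An SDDP-based Algorithm for DRR-MSIP and DRO-MSIP

### 5.1 SDDP with moment refinement

The algorithm runs forward and backward steps on the current finite model until no path produces a cut. It then refines the model, using the following objects.

Let $S_0=\{x_0\}$, and let $S_t=\{x(\hat w_t(x,\omega)):x\in S_{t-1},\ \omega\in\hat\Omega_t\}$ be the set of states visited by the current policy. For $x\in S_{t-1}$, define the *menu* of decisions taken at $x$, and its cost, by

$$\mathcal M_t(x)=\{(j,\hat w_t(x,(j,c))):\ (j,c)\in\hat\Omega_t\},$$

$$\theta_{t,x}(j,c)=\min\{c^\top w+\phi_t(x(w)):\ (j,w)\in\mathcal M_t(x)\}.\tag{8}$$

The function $\theta_{t,x}$ is concave polyhedral and is defined on all of $\Omega_t$.

**Algorithm 1.**

1. Set $\phi_t=0$ and $\Theta_t=\emptyset$ for all $t$, and set $\mathcal V=\emptyset$.
2. Draw a path $\xi$ uniformly from $\hat\Xi=\{\omega_1\}\times\hat\Omega_2\times\dots\times\hat\Omega_T$.
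3. *Forward step.* For $t=1,\dots,T$, compute $x_t=x(\hat w_t(x_{t-1},\xi_t))$.
4. *Backward step.* For $t=T,\dots,2$, compute the cut $g$ for $F_t$ at $x_{t-1}$. If $g(x_{t-1})>\phi_{t-1}(x_{t-1})$, replace $\phi_{t-1}$ by $\max\{\phi_{t-1},g\}$.
5. If a cut was added, set $\mathcal V=\emptyset$. Otherwise add $\xi$ to $\mathcal V$. If $\mathcal V\ne\hat\Xi$, go to Line 2.
6. For DRO, stop. For DRR, stop if $(u,\theta_{t,x})\in\Theta_t$ for all $t\ge2$ and all $x=(u,v)\in S_{t-1}$.
7. *Refinement step.* Take the largest $t$ at which this test fails, and one state $x$ for which it fails. Call the oracle on $(u,\theta_{t,x})$ and append this pair to $\Theta_t$. Update $\hat\Omega_t$ and $\hat{\mathcal O}_t$, set $\mathcal V=\emptyset$, and go to Line 2.

When Line 6 is reached, the sets $S_t$ and the menus are already known from the forward steps of the paths in $\mathcal V$. If the data and the oracle's answers are rational, all computations are rational.

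The final *menu policy* starts with $\hat w_1(x_0,\omega_1)$. In a state $x\in S_{t-1}$, after observing any $(j,c)\in\Omega_t$, it takes a decision that attains the minimum in (8). Its next state then lies in $S_t$.

### 5.2 Finite Convergence

**Theorem 2.** Fix the constraints. There is a number $K$ such that, for all cost boxes and all ambiguity sets satisfying Assumptions 1–4, Algorithm 1 applied to the DRR-MSIP has the following properties.

(a) On every run, it makes at most $\sum_{t=2}^T|\mathcal D_t|$ oracle calls and adds at most $K$ cuts.

(b) It stops with probability one, after at most $K$ iterations in expectation. If Line 2 instead chooses any path in $\hat\Xi\setminus\mathcal V$, it always stops within $K$ iterations.

(c) The value $\hat Q_1(x_0,\omega_1)$ is a lower bound on the optimal value at all times and equals it at termination. The final menu policy is optimal on every path in $\Omega_1\times\dots\times\Omega_T$.

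**Remark 2.** The problem class of [13, Theorem 3] is the case where $d=0$, the boxes are single points, and $\mathcal P_t$ does not depend on $u$. For finite supports, the proof gives at most one oracle call per stage and state over the entire run.

**Theorem 3.** Consider a DRO-MSIP that satisfies Assumptions 1–3, has finite supports, and has ambiguity sets given as polytopes. Algorithm 1 stops with probability one. At termination, $\hat Q_1(x_0,\omega_1)$ is the optimal value and the forward step defines an optimal policy.

## 6 Limits of Finite Convergence

The domain terms make our cuts discontinuous. In the DRO model, this feature and the number of terms are both unavoidable. The next result applies to any method whose lower approximations are valid for its subproblems.

**Theorem 4.** For every $d\ge1$, there is a three-stage DRO-MSIP as in Theorem 3, with $d$ continuous states and at most two scenarios per stage, that has the following property. Let $\phi_2\le\mathcal Q_3$ on $R_2$ and $\phi_1\le F_2$ on $R_1$. Suppose that $\phi_2$ is either

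- any continuous function, or
- the maximum of $0$ and finitely many cuts with at most $2d$ terms each.

Then $\hat Q_1(x_0,\omega_1)$ is strictly smaller than the optimal value.

The main restrictions left in Theorems 2 and 3 are also needed.

**Proposition 3.** Each of the following classes contains a two-stage program with rational data and one continuous state whose unique optimal state is irrational:

(a) DRR, with a finite support and a polyhedral ambiguity set that depends on the continuous state;

(b) DRR, with a right-hand side supported on an interval and a fixed Wasserstein ball;

(c) DRO, with a cost supported on an interval and all distributions allowed;

(d) DRO, with a finite support and a fixed compact convex ambiguity set.

In each example, at rational states, the best-case (DRR) or worst-case (DRO) expectation of every piecewise linear function with rational data is rational.

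No algorithm that performs rational arithmetic on the data and on such expectations can return these optimal states. By Theorem 2, the DRR counterparts of (c) and (d) are solved finitely.

## 7 Conclusion

Exact finite convergence for DRR-MSIPs does not require binary states, finite cost supports, or any structure in the ambiguity sets. Finitely many cuts and moment inequalities suffice, and their number is bounded in terms of the constraints alone. The robust model behaves differently: with continuous states, it needs discontinuous cuts and stronger assumptions on the uncertainty.

These are guarantees of termination, and they do not imply efficiency. The constant $K$ is very large, and each refinement follows a check of the whole current finite model. We have not tested the algorithm computationally. We also do not treat continuous right-hand-side uncertainty with purely binary states, which Proposition 3(b) does not exclude.

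## Appendix: Proofs

### A.1 Proof of Proposition 1

*Construction.* We define finite sets $\mathcal H_t$ of affine functions of the state, starting from $\mathcal H_T=\emptyset$. Given $\mathcal H_t$, a *regime* at stage $t$ consists of an index $j$, values for all binary variables, and a sign $\sigma_h\in\{-1,1\}$ for each $h\in\mathcal H_t$.

The linear constraints of $X_t(x,j)$, the fixings of the binary variables, and the inequalities $\sigma_hh(x(w))\ge0$ form a system $Ew\ge f-Lx$. Its solution set $\Pi(x)$ is a possibly empty polytope. The set $X_t(x,j)$ is the union of these polytopes over the regimes with index $j$.

For each regime and each nonsingular square row submatrix $E_B$, define the affine map $w_B(x)=E_B^{-1}(f-Lx)_B$. Let $\mathcal H_{t-1}$ consist of all components of $Ew_B(x)-f+Lx$, over all regimes and all $B$.

Let $\mathcal D_t$ consist of all triples $(x,j,w_B(x))$, where $w_B$ belongs to a regime with index $j$. Here $x=x_0$ if $t=1$. If $t\ge2$, then $x$ ranges over the state parts of the decisions in $\mathcal D_{t-1}$. All these sets are finite and depend only on the constraints.

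*Concavity.* Call $x',x''\in R_t$ *compatible* if they have the same binary part and $h(x')h(x'')\ge0$ for all $h\in\mathcal H_t$. We prove by backward induction that $\mathcal Q_{t+1}$ is finite on $R_t$ and that

$$\mathcal Q_{t+1}(x)\ge\alpha\mathcal Q_{t+1}(x')+(1-\alpha)\mathcal Q_{t+1}(x'')\tag{9}$$

whenever $x',x''$ are compatible, $\alpha\in(0,1)$, and $x=\alpha x'+(1-\alpha)x''\in R_t$. This is trivial for $t=T$. Assume it for $t$.

Let $x\in R_{t-1}$. Any two points of one polytope $\Pi(x)$ have compatible states, so the objective of (2) is concave on $\Pi(x)$. Hence the minimum in (2) is attained at one of the finitely many vertices of these polytopes. Moreover, every minimizer is a convex combination of minimizing vertices.

The lexicographically smallest minimizing vertex is therefore the least minimizer. It equals $w_B(x)$ for some regime and some $B$, with $w_B(x)\in\Pi(x)$. Also, $Q_t(x,(j,c))$ is a minimum of affine functions of $c$, one for each vertex. This proves (a) at stage $t$ and shows that $\mathcal Q_t(x)$ is well defined and finite.

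Now let $t\ge2$, and suppose that $x=\alpha x'+(1-\alpha)x''$ with $\alpha\in(0,1)$ and compatible $x',x''\in R_{t-1}$. Fix $\omega=(j,c)$ and write $w_t^*(x,\omega)=w_B(x)$ as above.

Each component $h$ of $Ew_B(\cdot)-f+L(\cdot)$ belongs to $\mathcal H_{t-1}$ and satisfies $h(x)\ge0$. If $h(x')<0$, compatibility would give $h(x'')\le0$ and hence $h(x)<0$. So $h(x')\ge0$, and likewise $h(x'')\ge0$.

It follows that $w_B(x')\in\Pi(x')$ and $w_B(x'')\in\Pi(x'')$. These two decisions belong to the same regime, so their states are compatible. Since $w_B$ is affine, (9) gives

$$Q_t(x,\omega)=c^\top w_B(x)+\mathcal Q_{t+1}(x(w_B(x)))\ge\alpha Q_t(x',\omega)+(1-\alpha)Q_t(x'',\omega).$$

The states $x,x',x''$ have the same binary part and thus the same ambiguity set. Taking expectations and then the infimum proves (9) for $t-1$.

Finally, every least minimizer has the form $w_B(x)$, so (b) follows by forward induction. ∎

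### A.2 Proof of Proposition 2

Triangulate each cell using its own vertices, and order all the resulting simplices. For $\omega\in\Omega_t$, let $\kappa_\omega$ be the distribution on $\hat\Omega_t$ given by the barycentric coordinates of $\omega$ in the first simplex containing it. The map $\omega\mapsto\kappa_\omega$ is Borel. Listed functions are affine on cells and $q$ is concave on them, so

$$\mathbb E_{\kappa_\omega}[\theta]=\theta(\omega)\ \text{ for listed }\theta,\qquad\mathbb E_{\kappa_\omega}[q]\le q(\omega).\tag{10}$$

(a) For $P\in\mathcal O_t(u)$, let $\hat P=\int\kappa_\omega\,dP(\omega)$. By (10), $\hat P\in\hat{\mathcal O}_t(u)$ and $\mathbb E_{\hat P}[q]\le\mathbb E_P[q]$. The set $\hat{\mathcal O}_t(u)$ is thus nonempty. It is contained in $\mathcal O_t(u)$ and is cut out of a simplex by finitely many inequalities. The claim follows.

(b) By (10), $q(\omega)\ge\mathbb E_{\kappa_\omega}[q]\ge\mathbb E_{\kappa_\omega}[\theta]=\theta(\omega)$.

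(c) Each old cell is a union of new cells. A vertex of the old cell lies in one of them and is an extreme point of it. ∎

### A.3 Proof of Theorem 1

Each $a\in\mathcal N$ is nonnegative on $Z$ and positive at $\hat v$. It is therefore positive at one of the vertices chosen in Step 3, and hence at their barycenter $v^0$. Thus $\delta>0$, and the cut is well defined.

(a) The cut has $d+1$ terms if $k=0$. If $k\ge1$, it has $k+2(d-k+1)\le2d+1$ terms.

(b) The disjunctions do not involve the incoming state. Hence the leaves of each tree cover the feasible set of its subproblem for every incoming state. A leaf that produced $a\in\mathcal N$ is infeasible wherever $a(v)>0$. A leaf that produced $a\in\mathcal A_\omega$ has value at least $a(v)$, by weak duality. Consequently,

$$F_t(\hat u,v)\ge G(v)\quad\text{if }(\hat u,v)\in R_{t-1}\text{ and }a(v)>0\text{ for all }a\in\mathcal N.\tag{11}$$

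At $\hat x$, the smallest leaf value of each tree is the optimal value of its subproblem. So $F_t(\hat x)=G(\hat v)=\ell(\hat v)$. At $\hat v$, all $\lambda_i$ are positive and all $\mu_s$ vanish. This gives $g(\hat x)=F_t(\hat x)$. Since $F_t\ge0$, it also gives $M'\ge0$.

Let $(u,v)\in R_{t-1}$ and put $m=-\min_s\mu_s(v)$. The $\mu_s$ sum to zero, so $m\ge0$. If $u\ne\hat u$, then $g(u,v)\le\ell(v)-M'\le0\le F_t(u,v)$. Now let $u=\hat u$.

Suppose first that $\lambda_i(v)>0$ for all $i\in[k]$ and that $m<\delta\lambda_0(v)$. Put $\rho=\sum_{s\ge1}\mu_s(v)e^s$. Each $\mu_s(v)$ lies in $[-m,(d-k)m]$, so $\|\rho\|_\infty\le dm$. The point $v-\rho=\sum_i\lambda_i(v)v^i$ lies in $Z$. For $a\in\mathcal N$,

$$a(v)\ge\lambda_0(v)a(v^0)-dm\|\nabla a\|_1\ge a(v^0)\big(\lambda_0(v)-m/\delta\big)>0,$$

so (11) applies. The function $G-\ell$ is nonnegative on $Z$ and is $2\Lambda$-Lipschitz in the maximum norm. Therefore

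$$F_t(\hat u,v)\ge G(v)\ge\ell(v)-2\Lambda dm\ge\ell(v)-Mm=g(\hat u,v).$$

Suppose next that one of these conditions fails. If $k\ge1$, a domain term is nonpositive and $g(\hat u,v)=-\infty$. If $k=0$, then $\lambda_0\equiv1$ and $m\ge\delta$, so $g(\hat u,v)\le\ell(v)-M\delta\le0$. This proves (b).

(c) Every row of a leaf is a stage constraint, the inequality $\eta\ge0$, a branching inequality for a binary variable, or the inequality of a term of $\phi_t$. Given $\omega$ and the type of the leaf, the vertex $\pi$ is determined by the rows in its support. This bounds the number of possible leaf functions for each $\hat u$, and hence the number of possible functions $\sum_\omega p_\omega a_\omega$.

A vertex of $Z$ is the unique solution of $d$ equations. Each equation equates two such sums, sets a leaf function to zero, or sets a coordinate to 0 or 1. So the number of possible vertices is bounded as well.

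The cut is determined by $\hat u$, the function $\ell$, at most $d+1$ vertices, a subset of these vertices, and at most two leaf functions that determine $\Lambda$ and $\delta$. All these counts depend only on the quantities named in (c). ∎

### A.4 Proof of Theorem 2

We use the following observation twice.

$(*)$ Let $\phi_t\le\Psi$ on $R_t$, and suppose that $\hat w=\hat w_t(x,(j,c))$ satisfies $\phi_t(x(\hat w))=\Psi(x(\hat w))$. Then $\hat w$ is the least minimizer of $c^\top w+\Psi(x(w))$ over $X_t(x,j)$, and the minimum equals $\hat Q_t(x,(j,c))$.

Indeed, the objective with $\Psi$ dominates that of (4) and agrees with it at $\hat w$. So the two minima coincide, and every minimizer for $\Psi$ also minimizes (4).

*Step 1: validity.* At all times,

$$\phi_t\le\mathcal Q_{t+1}^{\mathcal O}\le\mathcal Q_{t+1}\quad\text{on }R_t.\tag{12}$$

This holds initially because costs are nonnegative. It is preserved when a list grows. By Propositions 1(a) and 2(a),

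$$\mathcal Q_t^{\mathcal O}(x)=\min_{P\in\hat{\mathcal O}_t(u)}\sum_{\omega\in\hat\Omega_t}p_\omega Q_t^{\mathcal O}(x,\omega).\tag{13}$$

Hence (12) gives $F_t\le\mathcal Q_t^{\mathcal O}$, and Theorem 1(b) shows that adding a cut preserves (12). In particular, $\hat Q_1(x_0,\omega_1)$ is always a lower bound.

*Step 2: at Line 6 the relaxed problem is solved.* When Line 6 is reached, every path of $\hat\Xi$ has been processed with the current data and has added no cut. The cuts are tight, so

$$\phi_{t-1}(x)\ge F_t(x)\quad\text{for all }t\ge2\text{ and }x\in S_{t-1}.\tag{14}$$

We claim that $\phi_t=\mathcal Q_{t+1}^{\mathcal O}$ on $S_t$ for all $t\in[T]$. This is clear for $t=T$. Suppose that it holds for $t$. By $(*)$, for all $x\in S_{t-1}$ and $\omega\in\hat\Omega_t$, the decision $\hat w_t(x,\omega)$ is the least minimizer in the relaxed problem, and $\hat Q_t(x,\omega)=Q_t^{\mathcal O}(x,\omega)$. For $t\ge2$, relations (12)–(14) then give the claim for $t-1$.

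Applying Proposition 1(b) to the relaxed problem, we obtain

$$(x,j,w)\in\mathcal D_t\quad\text{for all }x\in S_{t-1}\text{ and }(j,w)\in\mathcal M_t(x).\tag{15}$$

*Step 3: listed menus are exact.* Suppose that, at Line 6, the test succeeds at all stages $\tau>t$. We claim that

$$\phi_\tau=\mathcal Q_{\tau+1}\text{ on }S_\tau\quad(\tau\ge t),\qquad\theta_{\tau,x}=Q_\tau(x,\cdot)\text{ on }\Omega_\tau\quad(\tau>t,\ x\in S_{\tau-1}).\tag{16}$$

The first identity holds for $\tau=T$. Assume it for some $\tau>t$, and let $x=(u,v)\in S_{\tau-1}$.

Every menu decision is feasible, and (8) charges it its true continuation cost. So $\theta_{\tau,x}\ge Q_\tau(x,\cdot)$ on $\Omega_\tau$. By $(*)$,

$$\theta_{\tau,x}=\hat Q_\tau(x,\cdot)=Q_\tau(x,\cdot)\quad\text{on }\hat\Omega_\tau.$$

The function $\theta_{\tau,x}$ is listed, and $Q_\tau(x,\cdot)$ is concave polyhedral. Proposition 2(b) therefore gives $Q_\tau(x,\cdot)\ge\theta_{\tau,x}$ on all of $\Omega_\tau$. This proves the second identity at stage $\tau$.

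It follows that $\gamma_\tau(u,\theta_{\tau,x})=\mathcal Q_\tau(x)$. The corresponding moment inequality is among those defining $\hat{\mathcal O}_\tau(u)$. By (14),

$$\phi_{\tau-1}(x)\ge F_\tau(x)=\min_{P\in\hat{\mathcal O}_\tau(u)}\mathbb E_P[\theta_{\tau,x}]\ge\mathcal Q_\tau(x).$$

Together with (12), this proves the first identity at stage $\tau-1$ and completes the induction.

*Step 4: optimality at termination.* At termination, (16) holds with $t=1$. By $(*)$, the first-stage decision is optimal and $\hat Q_1(x_0,\omega_1)=Q_1(x_0,\omega_1)$. At a later stage, for any $x\in S_{t-1}$ and $\omega=(j,c)\in\Omega_t$, the decision $w$ of the menu policy satisfies

$$c^\top w+\mathcal Q_{t+1}(x(w))=\theta_{t,x}(\omega)=Q_t(x,\omega).$$

This proves (c).

*Step 5: counting oracle calls.* Suppose that the oracle is called for $(t,x)$. Since $t$ is the largest failing stage, (16) gives $\phi_t=\mathcal Q_{t+1}$ on $S_t$. By $(*)$,

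$$\mathcal M_t(x)=\{(j,w_t^*(x,(j,c))):\ (j,c)\in\hat\Omega_t\},$$

where $w_t^*$ refers to the *original* problem. The pieces of $\theta_{t,x}$ are the functions $c^\top w+\mathcal Q_{t+1}(x(w))$ for the decisions in this menu. So the menu determines $\theta_{t,x}$.

By Proposition 2(c), the menus at successive calls for the same $(t,x)$ are nested. They are distinct, because a listed pair does not fail the test. By (15), each call at stage $t$ can thus be charged to a different element of $\mathcal D_t$. There are at most $|\mathcal D_t|$ such calls.

If the support is finite, then $\hat\Omega_t=\Omega_t$ from the start, and each $(t,x)$ causes at most one call.

*Step 6: counting cuts.* The list $\Theta_t$ has at most $|\mathcal D_t|$ entries. By (15), each entry has at most $|\mathcal D_t|$ pieces. A vertex of a cell is determined by equations between pieces and by facets of a box. Hence $|\hat\Omega_t|$ and the numbers of vertices of the polytopes $\hat{\mathcal O}_t(u)$ are bounded in terms of the constraints.

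No cut is added to $\phi_T$. Suppose that at most $K_t$ cuts are ever added to $\phi_t$, where $K_t$ depends only on the constraints. During a run, the pair $(\phi_t,\Theta_t)$ then takes at most $1+K_t+|\mathcal D_t|$ values. For each value, Theorem 1(c) bounds the number of possible cuts for $\phi_{t-1}$ in terms of the constraints.

A cut is added only if it strictly increases $\phi_{t-1}$ at some point, so no cut is added twice. This gives a bound $K_{t-1}$ that depends only on the constraints. Backward induction proves (a).

*Step 7: counting iterations.* Divide a run into phases, each ending when a cut is added or Line 6 is reached. By Steps 5 and 6, the number of phases and $|\hat\Xi|$ are bounded in terms of the constraints.

A phase ends at the latest when every path of $\hat\Xi$ has been drawn. Under uniform sampling, its conditional expected length is at most $|\hat\Xi|^2$. If paths are chosen outside $\mathcal V$, its length is at most $|\hat\Xi|$. Taking $K$ large enough proves (b). ∎

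### A.5 Proof of Theorem 3

Here the relaxed problem is the original problem, and (13) holds by definition with max in place of min. Step 1 of A.4 and the induction in Step 2 apply unchanged. At Line 6, they show that the forward policy is optimal and that the lower bound is exact.

The scenario sets and polytopes never change. By backward induction, Theorem 1(c) therefore bounds the number of cuts, as in Step 6 of A.4. Step 7 then gives termination with probability one. ∎

### A.6 Proof of Theorem 4

*The instance.* Rescale the state box to $[-1,1]^d$ and write $v=(r,z)$ with $z\in\mathbb R^{d-1}$. For $d=1$, read $\|z\|_\infty=0$. Define

$$h(r,z)=\begin{cases}2-\|z\|_\infty-\max\{0,r-\tfrac12\}&\text{if }r>\|z\|_\infty,\\0&\text{otherwise.}\end{cases}$$

The first expression is positive on the whole box and is a minimum of affine functions. The part of the box where $r\le\|z\|_\infty$ is a finite union of polytopes. So $h$ is a minimum of finitely many affine functions, each restricted to a polytope. It is therefore the value function of a bounded mixed-binary program, which we take as the deterministic third stage.

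Stage 1 chooses a state $(r,0)$ with $r\in[0,\frac12]$ at no cost. Stage 2 has two scenarios, and all distributions are allowed. In the first scenario, the state is kept at no cost. In the second, the cost is $2-r$ and any state in the box may be chosen.

Thus $R_2$ is the whole box, and $\mathcal Q_2(r,0)=\max\{h(r,0),2-r\}=2$ for all $r\in[0,\frac12]$. The optimal value is 2.

Suppose that the lower bound equals 2. Since $\min\phi_2\le\min h=0$, we have $2\le F_2(r,0)\le\max\{\phi_2(r,0),2-r\}$. Therefore

$$\phi_2(r,0)\ge2\quad\text{for all }r\in(0,\tfrac12].$$

But $\phi_2(0,0)\le h(0,0)=0$, so $\phi_2$ is not continuous.

*Counting terms.* Now let $\phi_2$ be the maximum of $0$ and finitely many cuts. One of these cuts, say $g$, is at least 2 at a sequence of points $(r,0)$ with $r\downarrow0$. The set $\{g\ge2\}$ is convex and $g\le h$. Hence $g(r,0)=2$ on an interval $(0,\bar r]$ with $\bar r\le\frac12$.

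Let $A$ be the set of value terms of $g$ that equal 2 on the whole axis $z=0$. Let $B$ be the set of domain terms that vanish at the origin.

First, $|A|\ge d$. Every value term is at least 2 on $(0,\bar r]\times\{0\}$. A value term outside $A$ is therefore strictly larger than 2 at $(\bar r/2,0)$. So $A\ne\emptyset$, and near this point $g$ is the minimum of the terms in $A$. These have the form $2+\alpha_a^\top z$. Near the same point $h=2-\|z\|_\infty$, so $\min_{a\in A}\alpha_a^\top z<0$ for all $z\ne0$. For $d\ge2$, this requires at least $d$ vectors in $\mathbb R^{d-1}$. For $d=1$, it suffices that $A\ne\emptyset$.

Second, $|B|\ge d$. By continuity, all domain terms are nonnegative at the origin, and all value terms are at least 2 there. Let $\mathcal K$ be the open cone on which all terms of $B$ are positive. It contains the positive $r$-axis. Near the origin, $g>0$ on $\mathcal K$, and hence $h>0$ there. By scaling, $\mathcal K\subseteq\{r>\|z\|_\infty\}$, so $\mathcal K$ contains no line. If $|B|<d$, the linear functions in $B$ would have a common nonzero null vector, and $\mathcal K$ would contain a line.

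Third, $g$ has a term outside $A\cup B$. Otherwise $g(1,0)=2$, whereas $h(1,0)=\frac32$.

Hence $g$ has at least $2d+1$ terms. ∎

### A.7 Proof of Proposition 3

In each example, stage 1 chooses $v\in[0,1]$. We omit the constants that make the costs nonnegative.

In (a)–(c), the first-stage cost is $v/2$, and we show that $\mathcal Q_2(v)$ equals $1/(1+v)$ up to a constant. The unique optimal state is then $\sqrt2-1$.

(a) Take two scenarios with second-stage values $-v$ and $0$, and let $\mathcal P(v)=\{P:(1+v)p_1\le1\}$. Then $\mathcal Q_2(v)=-v/(1+v)=1/(1+v)-1$. At rational $v$, best-case expectations are values of rational linear programs.

(b) Let $\omega\in[0,2]$ and

$$Q_2(v,\omega)=\min\{-y_1:\ 0\le y_1\le v,\ y_1\le y_2,\ 2y_2\le1+\omega-v,\ y_2\in\{0,1\}\}.$$

This equals $-v$ if $\omega\ge1+v$, and $0$ otherwise. The 1-Wasserstein ball of radius 1 around the point mass at 0 is $\{P:\mathbb E_P[\omega]\le1\}$. By Markov's inequality, $P(\omega\ge1+v)\le1/(1+v)$ on this ball, and a distribution on $\{0,1+v\}$ attains the bound. So $\mathcal Q_2(v)=-v/(1+v)$.

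The best-case expectation of a rational piecewise linear function on $[0,2]$ is the infimum of its convex envelope over $[0,1]$, which is rational.

(c) Let the second stage choose $(y_1,y_2)\in\{(1,0),(-v,1)\}$ at cost $cy_1+y_2$, where $c\in[0,1]$. Then

$$\mathcal Q_2(v)=\max_{c\in[0,1]}\min\{c,1-cv\}=\frac1{1+v}.$$

The worst-case expectation of a rational piecewise linear function is its supremum, which is rational.

(d) Take three scenarios with second-stage values $v$, $-1$ and $0$. Let $\mathcal P$ be the convex hull of the points

$$\Big(\frac{s^2}{2},\ \frac{s^3}{3},\ 1-\frac{s^2}{2}-\frac{s^3}{3}\Big),\qquad s\in[0,1].$$

Then $\mathcal Q_2(v)=\max_{s\in[0,1]}(vs^2/2-s^3/3)=v^3/6$. With first-stage cost $-v/4$, the unique optimal state is $1/\sqrt2$.

Along the curve, a rational linear objective has the form $\beta_0+\beta_1s^2/2+\beta_2s^3/3$. Its maximum is attained at $s=0$, at $s=1$, or at $s=-\beta_1/\beta_2$, so it is rational. ∎
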